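# Dimension-Free Limits of Offline Data in Linear Latent Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs of past users can shorten exploration for a new user. In a linear latent contextual bandit, Kausik, Tan and Tewari (2024) use $N$ trajectories of length $H$ to estimate the $d_K$-dimensional span of the users' reward parameters. With enough data, this lowers the $T$-round regret to $\tilde O(d_K\sqrt T)$. We ask how much more any method can extract from such logs, measured against an oracle that knows the entire latent distribution. First, we show that the best competitive ratio is $T/\min(H,\log N)^2$ up to logarithmic factors, until it reaches one. The dimension does not appear. The main tool is a new approximation theorem: in any dimension, the acceptance probability of an experiment making $T$ adaptive noisy linear measurements is close to a polynomial of degree $\tilde O(\sqrt T)$. Second, we determine what low rank adds: it can reduce the number of trajectories required, but with binary rewards it cannot reduce their length. Finally, we construct instances with a known subspace on which every learner has regret $\Omega(d_K\sqrt T)$ while the oracle's regret tends to zero.

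## 1 Introduction

Recommendation services and clinical studies often hold short records of many people and must then serve one person for a long time. A latent bandit models this situation by giving each person a hidden reward parameter, drawn from a common distribution. The offline records are useful to the extent that they reveal this distribution.

Kausik, Tan and Tewari (2024) study parameters in $\mathbb R^{d_A}$ that lie in an unknown subspace of dimension $d_K$. Their offline method, SOLD, estimates the subspace from second moments. Their online method, LOCAL-UCB, then has regret
$$\tilde O\Big(\min\Big(d_A\sqrt T,\ d_K\sqrt T+T\sqrt{d_Ad_K/N}\Big)\Big)$$
up to coverage factors. This bound stops improving at $d_K\sqrt T$, however large the dataset becomes.

A distribution carries much more information than its span. A policy that knows it may have almost no regret, because an easily measured trait of the user may predict preferences that are hard to measure. Worst-case regret bounds do not say whether a better offline method could recover this advantage. We determine how much of it can be recovered. Our contributions are as follows.

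- **Dimension-free extrapolation:** The first $\tilde O(\sqrt T)$ moments of the latent distribution determine, to small total variation error, the law of $T$ rounds under every adaptive policy (Theorem 1).
- **Algorithm:** Matching moments offline and restarting a short-horizon plan online gives competitive ratio $\lceil\tilde O(T/\min(H,\log N)^2)\rceil$. No rank or eigenvalue assumption is needed (Theorem 2).
- **Lower bounds:** This ratio is optimal up to logarithms, already with two actions (Theorem 3). At every rank $d_K\ge3$, short logs can leave the learner with regret $\Omega(d_K\sqrt T)$ when the oracle has almost none (Theorem 4).
- **The role of rank:** For binary rewards, offline feature second moment $\lambda I$ and $N\ge (T/\lambda)^{Cd_K}$, the optimal ratio is $T/\min(H^2,\log^2N+\lambda H\log N)$ up to logarithms (Theorem 5).

**Related work.** Three lines of research are closest to ours.

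- **Latent bandits and shared subspaces.** Hong et al. (2020) treat finitely many latent states and take the offline model as given. Our hard instances have finitely many states, so they limit what any offline stage can supply to such methods. Rates for estimating a shared subspace are given by Tripuraneni, Jin and Jordan (2021), Niu et al. (2024), and Cai, Chakraborty and Kpotufe (2026). Our lower bounds hold when the subspace is known.
- **Learning a prior.** Simchowitz et al. (2021) bound the cost of using a prior that is close to the truth in total variation. Rimon, Tamar and Adler (2022) estimate a prior from observed tasks, at a cost exponential in its dimension. Our logs need not identify the prior, and our main bound has no dimension in it.
- **Moments of coin mixtures.** Bogdanov, Mande, Thaler and Williamson (2019) show that symmetric distributions on long bit strings that agree on any $k$ bits are $O(K^{3/2})e^{-\Omega(k^2/K)}$-close on any $K$ bits. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/H$ and $1/\sqrt{H\log N}$ for learning a distribution of coin biases. The scales $H^2$ and $H\log N$ are therefore known for a single coin. The new difficulty here is that measurements are chosen adaptively in a space of unbounded dimension.

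## 2 Competing With a Known Latent Distribution

Let $\mathbb B=\{\beta\in\mathbb R^{d_A}:\|\beta\|\le1/2\}$, with the Euclidean norm.

**Definition 1.** An *environment* consists of a finite action set $\mathcal A$, a context law $\nu$ and features with $\|\phi(x,a)\|\le1$, all known. A *latent distribution* is an unknown law $G$ on $\mathbb B$. Its *rank* is the dimension of the span of its support. Each user draws $\beta\sim G$ once. Given $\beta$ and the past, a feature $\phi$ yields a reward with mean $\phi^\top\beta$. Rewards are either *Gaussian* with variance one or *binary* with values $\pm1$.

All statements cover both reward models unless we say otherwise. The offline data consist of $N$ users, each with $H$ pairs $(\phi_{n,h},r_{n,h})$. Online, a fresh user is served for $T$ rounds with i.i.d. contexts from $\nu$. The regret of a policy $\pi$ is
$$\operatorname{Reg}_T(\pi,\beta)=\mathbb E\sum_{t=1}^T\Big(\max_a\phi(x_t,a)^\top\beta-\phi(x_t,a_t)^\top\beta\Big).$$
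Write $\operatorname{Reg}_T(\pi,G)$ for its average over $\beta\sim G$. The oracle's regret is $\operatorname{Reg}^\star_T(G)=\inf_\pi\operatorname{Reg}_T(\pi,G)$. A *learner* maps offline data to a policy, and its regret is also averaged over those data.

**Definition 2.** A learner is *$\rho$-competitive* on a class of latent distributions if its regret is at most $\rho\operatorname{Reg}_T^\star(G)+1$ for every $G$ in the class.

**Additional notation.** The letters $c,C$ denote positive universal constants, and $A^+$ is the pseudoinverse. For reward laws with means $\mu,\mu'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence and the Bhattacharyya coefficient $\mathrm{BC}=\int\sqrt{dP\,dP'}$ satisfy
$$\mathrm{KL}\le\tfrac43(\mu-\mu')^2,\qquad \mathrm{BC}\le1-\tfrac1{10}(\mu-\mu')^2.\tag{1}$$
For Gaussian rewards these follow from the exact formulas. For binary rewards, use $\mathrm{KL}\le\chi^2$ and $\mathrm{BC}^2\le1-\mathrm{TV}^2$.

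## 3 Estimating Long Interactions Offline

**What can a short trajectory say about a long one?** A product of $j$ rewards from one user estimates a $j$th moment of $G$. So we need to know how many moments determine the outcome of a long interaction.

An *$S$-round experiment* chooses $\phi_1,\dots,\phi_S$ in the unit ball, each as a function of past rewards and private randomness. It then outputs a number in $[0,1]$. A bandit policy followed by a test on its transcript is such an experiment, with the contexts counted as private randomness.

**Theorem 1 (Dimension-free approximation).** *Let $S\ge2$ and $\varepsilon\in(0,1)$, and set*
$$J=\lceil\log_2S\rceil,\qquad L=\log(5S/\varepsilon),\qquad W=12LJ^{3/2}\sqrt S,\qquad D=\lceil2W\rceil.$$
*Let $f(\beta)$ be the expected output of an $S$-round experiment. There is an entire function $F$ on $\mathbb C^{d_A}$ such that*
$$|F(z)|\le e^{W\|\operatorname{Im}z\|}\ \text{ for all }z,\qquad |F-f|\le\varepsilon\ \text{ on }\mathbb B.$$
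*The degree-$D$ Taylor polynomial of $F$ at zero is within $2\varepsilon$ of $f$ on $\mathbb B$.*

In particular, two latent distributions with equal moments up to degree $D$ give transcripts within total variation $4\varepsilon$ under every policy.

**On removing the dimension.** Smoothing every coordinate of $\beta$ at scale $S^{-1/2}$ leads to degree about $\sqrt{d_AS}$. One cannot restrict to the coordinates that matter, since adaptivity makes them depend on $\beta$. Our proof instead simulates the experiment from $J$ families of orthogonal measurements, built as it runs. Family $j$ has at most $2S/2^j$ members, each of precision $J2^{j+1}$. Orthogonality limits the contribution of each family to the degree to $\tilde O(\sqrt S)$. Appendix A gives the proof.

To estimate moments, we need the logs to see the directions that the online policy can use.

**Assumption 1 (Relative coverage).** The offline features are i.i.d., independent of the latent parameters and of earlier rewards, with known second moment $\Gamma$. For some $\kappa\ge1$ and all $u$,
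$$\mathbb E_{x\sim\nu}\max_a(\phi(x,a)^\top u)^2\le\kappa\,u^\top\Gamma u.$$

Uniformly random actions on contexts from $\nu$ give $\kappa=|\mathcal A|$. Any logs with $\Gamma\succeq\lambda I$ give $\kappa=1/\lambda$.

> **Algorithm 1: Moment matching from Offline Latent Data (MOLD)**
>
> 1. **Input** the logs and a horizon $S$. Set $\varepsilon=(50T)^{-2}$ and take $D$ from Theorem 1.
> 2. **Compute** the projection $P$ onto the eigenvectors of $\Gamma$ with eigenvalue at least $\lambda_0=\varepsilon^2/(\kappa T)$.
> 3. **Compute** $z_{n,h}=\Gamma^+P\phi_{n,h}r_{n,h}$ and $\hat M_j=\frac1N\sum_nz_{n,1}\otimes\dots\otimes z_{n,j}$ for $1\le j\le D$.
> 4. **Return** a law $\hat G$ on $\mathbb B\cap\operatorname{range}P$ that minimizes $\sum_j\|\mathbb E_{\hat G}\beta^{\otimes j}-\hat M_j\|_F$.

Step 3 extends the trajectory splitting of SOLD from two pieces to $D$ pieces.

## 4 Offline Data Buys an Online Horizon

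The fitted law may be far from $G$, but it predicts any $S$ rounds accurately. We therefore use it for only $S$ rounds at a time.

> **Algorithm 2: Plan and Restart**
>
> 1. **Compute** an optimal $S$-round policy $\hat\pi$ for $\hat G$ by backward induction.
> 2. **Play** $\hat\pi$, clearing its online history after every $S$ rounds.

**Theorem 2 (Competitive ratio).** *Let $2\le S\le T$, and let $D=O(\sqrt S\log^{5/2}T)$ be as in Algorithm 1. Suppose Assumption 1 holds, and write $\Lambda=\log(\kappa T)$.*

*(a) If $H\ge D$ and $\log N\ge CD\Lambda$, then Algorithms 1 and 2 are $\lceil T/S\rceil$-competitive on all latent distributions.*

*(b) Suppose $\Gamma\succeq\lambda I$ and $\kappa=1/\lambda$. If*
$$H\ge C(D+d_K\Lambda),\qquad \log N\ge C\Big(d_K\Lambda+\frac{D^2}{\lambda H}\Big),$$
*then some learner is $\lceil T/S\rceil$-competitive on latent distributions of rank at most $d_K$.*

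For $S=T$, the regret is within an additive one of the oracle's. Part (b) fits the characteristic function in place of the moments, and it does not need to know the subspace. Both parts are proved in Appendix B.

## 5 Lower Bounds

Discarding the online history looks wasteful, yet no learner has a much better ratio. Each hard parameter has two parts. The *key* shifts all rewards in a context equally, so a policy observes its effect whatever it plays. The *payload* determines the best action, but takes order $T$ rounds to measure directly. The oracle reads the key and looks up the payload. The logs do not reveal the lookup table.

**Theorem 3 (Unrestricted rank).** *Let $\ell=\min(H,\log N)\ge2$. There are a two-action environment, logged with uniformly random actions, and a finite family of latent distributions such that:*

1. *Every learner has regret at least $\sqrt T/16$ on some member of the family.*
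2. *For each member, some policy has regret at most $C\ell^2\log\ell/\sqrt T$ at every $\beta$ in its support.*

The rank in Theorem 3 grows with $\ell$. The next result fixes the rank and permits adaptive logging. Call a logger *$\lambda$-bounded* if it chooses features in the unit ball using only previously logged data and private randomness, and if $\mathbb E[\phi\phi^\top\mid\text{history}]\preceq\lambda I$ after every history. The last condition always holds with $\lambda=1$.

**Theorem 4 (Fixed rank and known subspace).** *Let $3\le d_K\le d_A$ and $T\ge d_K^2$. Put $\ell_K=d_K+\log N$ and*
$$S=C(\ell_K^2+\lambda H\ell_K).$$
*There are an environment and a finite family of finitely supported latent distributions such that:*

1. *All members span the same $d_K$-dimensional subspace, with covariance at least $I/(32d_K)$ on it.*
2. *For every $\lambda$-bounded logger, every learner has regret at least $d_K\sqrt T/48$ on some member.*
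3. *For each member, some policy has regret at most $d_KS/\sqrt T$ at every $\beta$ in its support.*

*For binary rewards, the same holds with $S=C(H+d_K)^2$ for every $N$.*

The covariance in item 1 is as large as possible up to a constant, so poor latent coverage is not the cause of the gap. As an example, fix $d_K$, let $N$ be polynomial in $T$, and let $H\le T^{0.49}$. The oracle's regret tends to zero, while no learner improves on the $d_K\sqrt T$ term of LOCAL-UCB. This separation also holds for the frequentist regret used by Kausik, Tan and Tewari: item 3 is pointwise, and the average in item 2 is reached or exceeded by some user.

Combining the bounds gives the main result. For a collection of problems, let $\rho^\star$ be the best competitive ratio that can be guaranteed in all of them.

**Theorem 5 (The value of offline data).** *Let $T\ge1024$ and $\Lambda=\log(\kappa T)$.*

*(i) Fix $\kappa\ge2$. Consider all dimensions, all environments and logs satisfying Assumption 1, and all latent distributions. If $\ell=\min(H,\log N)\ge C\Lambda^{7/2}$, then*
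$$\frac{cT}{\ell^2\log\ell}\le\rho^\star\le\Big\lceil\frac{C\Lambda^7T}{\ell^2}\Big\rceil.$$

*(ii) Consider binary rewards, i.i.d. logs with $\Gamma=\lambda I$ and $\kappa=1/\lambda$, all environments, and latent distributions of rank at most $d_K$, where $3\le d_K\le\min(d_A,\sqrt T)$. Put*
$$S^\star=\min\big(H^2,\ \log^2N+\lambda H\log N\big).$$
*If $\min(H,\log N)\ge Cd_K\Lambda$ and $S^\star\ge C\Lambda^7$, then*
$$\frac{cT}{S^\star}\le\rho^\star\le\Big\lceil\frac{C\Lambda^7T}{S^\star}\Big\rceil.$$

With binary rewards, matching the oracle therefore takes trajectories of length $\tilde\Theta(\sqrt T)$ whether the rank is three or unbounded. Low rank helps through the term $\lambda H\log N$, which lets longer trajectories replace additional users. The proofs are in Appendix C.

## 6 How Many Latent States Are Enough?

One motivation for the linear latent model is that it allows a continuum of states. Theorem 1 measures what this adds over a finite horizon.

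**Corollary 6.** *Let $T\ge C$. Every latent distribution of rank $d_K$ can be replaced by one with at most $(d_K+1)^{C\sqrt T\log^{5/2}T}$ atoms, while changing the law of every $T$-round experiment by at most $0.1$ in total variation. For some latent distribution of rank at most $\sqrt T$, at least $\exp(c\sqrt{T/\log T})$ atoms are necessary.*

The proof is in Appendix D.

## 7 Discussion, Limitations and Further Work

We have determined, up to logarithms, how closely offline trajectories let a learner approach a policy that knows the latent distribution. Several limitations remain. First, our algorithms are not computationally efficient, and they use the known quantities $\nu$ and $\Gamma$. Second, the upper bounds average over the online user, since logs cannot describe users of arbitrarily small probability. Third, Theorem 5(ii) concerns binary rewards and $N\ge(T/\lambda)^{Cd_K}$. We do not determine the fixed-rank ratio for Gaussian rewards in all regimes, or for smaller $N$. It would also be useful to find the correct logarithmic factors in Theorem 1 and its analogue for non-Euclidean norms.

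## References

- A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- A. Bogdanov, N. Mande, J. Thaler and C. Williamson (2019). Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.
- T. Cai, A. Chakraborty and S. Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- O. Hansen and E. Torgersen (1974). Comparison of linear normal experiments. *Annals of Statistics*.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed and C. Boutilier (2020). Latent bandits revisited. *NeurIPS*.
- L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- C. Kausik, K. Tan and A. Tewari (2024). Leveraging offline data in linear latent contextual bandits. arXiv:2405.17324.
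- N. Korobov (1959). The approximate computation of multiple integrals. *Dokl. Akad. Nauk SSSR*.
- X. Niu, L. Su, J. Xu and P. Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- Z. Rimon, A. Tamar and G. Adler (2022). Meta reinforcement learning with finite training tasks: a density estimation approach. *NeurIPS*.
- M. Simchowitz et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*.
- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- N. Tripuraneni, C. Jin and M. Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- R. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

## A Proof of the Approximation Theorem

### A.1 Reduction to Gaussian measurements

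Let $\sigma^{-2}=8L$, and suppose we observe $y=\phi^\top\beta+\sigma\xi$ with $\xi$ standard normal. Adding independent noise produces a Gaussian reward exactly. For a binary reward, draw a sign whose mean is $y$ clipped to $[-1,1]$. When $\beta\in\mathbb B$, the mean of this sign differs from $\phi^\top\beta$ by at most
$$\mathbb E\big[\sigma|\xi|\mathbf 1\{|\xi|>1/(2\sigma)\}\big]\le e^{-1/(8\sigma^2)}=e^{-L}.$$
Put $\theta=\beta/\sigma$. After changing $f$ by at most $Se^{-L}$ on $\mathbb B$, we may assume that the experiment receives *answers* $y_t=\phi_t^\top\theta+\xi_t$, with independent standard normal $\xi_t$.

### A.2 Building orthogonal probes

Let $V_t=\sum_{s\le t}\phi_s\phi_s^\top$. We maintain subspaces $E_0\supseteq\dots\supseteq E_J=\{0\}$, all initially zero, with orthogonal projections $P_j$. When $\phi_t$ is announced, we update them as follows.

1. Add $\phi_t$ to $E_0$.
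2. While some $1\le j<J$ admits a unit vector $x\perp E_j$ with $x^\top V_tx>2^j$, add such an $x$ to $E_0,\dots,E_j$. Choices are made by a fixed measurable rule.

The vectors triggered by a given level $j$ are orthonormal, and $V_t$ increases with trace at most $S$. Hence there are at most $S/2^j$ of them. The loop therefore terminates, and
$$\dim E_j\le2S/2^j\qquad(0\le j<J).$$

After the update, $V_t(I-P_0)=0$. Also $x^\top V_tx\le2^j\|x\|^2$ for $x\perp E_j$ and $1\le j\le J$, where the case $j=J$ uses $S\le2^J$. Since $(P_j-P_{j+1})x\perp E_{j+1}$, every $x$ satisfies
$$\|V_t^{1/2}x\|\le\sum_{j=0}^{J-1}\|V_t^{1/2}(P_j-P_{j+1})x\|\le\sum_{j=0}^{J-1}2^{(j+1)/2}\|P_jx\|.$$
By Cauchy–Schwarz, $V_t\preceq\sum_{j<J}J2^{j+1}P_j$.

Whenever $E_j$ gains a dimension, take a unit vector $u$ in the new $E_j$ that is orthogonal to the old one, and create the *probe* $w=(J2^{j+1})^{1/2}u$. There are at most $4S$ probes in all. Those created by round $t$ satisfy
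$$\sum_ww w^\top\succeq V_t.\tag{2}$$
Probes of one level are orthogonal. So, on every run and for every real vector $y$,
$$\sum_w|w^\top y|\le\sum_{j<J}\big(J2^{j+1}\dim E_j\big)^{1/2}\|y\|\le2J^{3/2}\sqrt S\,\|y\|.\tag{3}$$

### A.3 Answering the experiment from the probes

We now simulate all answers exactly from one observation $o=w^\top\theta+\xi$ per probe. This is a sequential form of the comparison of linear normal experiments by their information matrices (Hansen and Torgersen, 1974).

The simulator keeps a matrix $A$ and a vector $Z$, both initially zero. The experiment's *view* consists of its private randomness and the answers so far. The view determines $\phi_t$, the probes and $A$. We maintain the invariant
$$Z\mid\text{view}\ \sim\ \mathcal N(A\theta,A).$$

For a new probe $w$, add $ww^\top$ to $A$ and $wo$ to $Z$. This preserves the invariant.

When $\phi=\phi_t$ is to be answered, $A=\sum_www^\top-V_{t-1}\succeq\phi\phi^\top$ by (2). Hence $\phi\in\operatorname{range}A$ and $s=\phi^\top A^+\phi\le1$. With a fresh standard normal $\zeta$, answer
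$$y=\phi^\top A^+Z+\sqrt{1-s}\,\zeta.$$
Given the view, $(Z,y)$ is jointly Gaussian, $y\sim\mathcal N(\phi^\top\theta,1)$, and $\operatorname{Cov}(Z,y)=\phi$. Therefore $Z-\phi y$ is independent of $y$ and has law $\mathcal N((A-\phi\phi^\top)\theta,A-\phi\phi^\top)$. Replace $(A,Z)$ by $(A-\phi\phi^\top,Z-\phi y)$. The answer has the correct conditional law, and the invariant holds for the enlarged view.

### A.4 Replacing the probe noise

Let $\chi_0(x)=(2\pi)^{-1/4}e^{-x^2/4}$, so that $\chi_0^2$ is the standard normal density. The square of its unitary Fourier transform is the $\mathcal N(0,1/4)$ density. Put $b=2\sqrt L$. Restrict this transform to $[-b/2,b/2]$, normalize it in $L^2$, and call the inverse transform $\chi_1$.

The function $\chi_1$ is entire and is real on $\mathbb R$. It satisfies
$$\langle\chi_0,\chi_1\rangle^2=\mathbb P(|\xi|\le b)\ge1-e^{-b^2/2}.$$
Thus $q=\chi_1^2$ is a probability density, and
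$$\mathrm{TV}(q,\chi_0^2)\le\tfrac12\|\chi_0-\chi_1\|_2\|\chi_0+\chi_1\|_2=\sqrt{1-\langle\chi_0,\chi_1\rangle^2}\le e^{-L}.$$
Plancherel's identity also gives
$$\int_{\mathbb R}|q(x+iy)|\,dx\le e^{b|y|}.\tag{4}$$

Run the simulator with probe noise drawn from $q$, and let $F(\beta)$ be the expected output. Coupling the at most $4S$ noise variables, and including the error from A.1, gives $|F-f|\le5Se^{-L}=\varepsilon$ on $\mathbb B$.

### A.5 Complex extension

Pad with zero probes so that there are exactly $4S$, and let $\omega$ collect all randomness other than the probe noise. The probe $w_i$ is a function of $\omega,o_1,\dots,o_{i-1}$. With $g(o,\omega)\in[0,1]$ denoting the output,
$$F(z)=\mathbb E_\omega\int g(o,\omega)\prod_{i=1}^{4S}q(o_i-w_i^\top z/\sigma)\,do.$$
We use this formula for complex $z$. Integrating the last variable first and applying (4) at each step gives
$$\int\prod_i\Big(|q(o_i-w_i^\top z/\sigma)|\,e^{-b|w_i^\top\operatorname{Im}z|/\sigma}\Big)do\le1.$$
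Since (3) holds on every run, the absolute integral defining $F(z)$ is at most
$$\exp\big((b/\sigma)\,2J^{3/2}\sqrt S\,\|\operatorname{Im}z\|\big)\le e^{W\|\operatorname{Im}z\|}.$$
Here we used $2b/\sigma=8\sqrt2L\le12L$. The integrand is entire in $z$ and has locally bounded $L^1$ norm. The mean value inequality then supplies a local dominating function, so $F$ is entire.

Let $F_j$ be the homogeneous Taylor term of degree $j$. For $\beta\in\mathbb B$, Cauchy's estimate for $\zeta\mapsto F(\zeta\beta)$ on $|\zeta|=e$ gives $|F_j(\beta)|\le e^{eW/2-j}$. The terms with $j>D$ sum to at most $e^{(e/2-2)W}\le\varepsilon$. This proves Theorem 1. $\square$

## B Proofs for the Algorithms

Throughout this appendix, $\varepsilon=(50T)^{-2}$.

**Lemma 1.** *Suppose that, with probability at least $1-\varepsilon$ over the logs, every policy has $S$-round transcript laws under $G$ and $\hat G$ within total variation $8\varepsilon$. Then Algorithm 2 has regret at most $\lceil T/S\rceil\operatorname{Reg}_T^\star(G)+1$.*

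*Proof.* The total reward of a block has $L^2$ norm at most $2S$. On the stated event, maximal coupling and Cauchy–Schwarz show that its means under $G$ and $\hat G$ differ by at most $4S\sqrt{8\varepsilon}\le12S\sqrt\varepsilon$, for every policy. So $\hat\pi$ is within $24S\sqrt\varepsilon$ of the best expected reward under $G$, and hence of the best regret.

The regret of one round lies in $[0,1]$. Each block, including a final partial block, therefore has expected regret at most $\operatorname{Reg}^\star_S(G)+25S\sqrt\varepsilon$. Finally, $\operatorname{Reg}^\star_S\le\operatorname{Reg}^\star_T$ and $25S\sqrt\varepsilon\lceil T/S\rceil\le1$. $\square$

### B.1 Proof of Theorem 2(a)

Let $d=\operatorname{rank}P$. Since $\operatorname{tr}\Gamma\le1$, we have $d\le1/\lambda_0$. By (1) and Assumption 1, the $S$-round transcripts of any policy at $\beta$ and at $P\beta$ have KL divergence at most
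$$\tfrac43S\kappa\,(\beta-P\beta)^\top\Gamma(\beta-P\beta)\le\tfrac13S\kappa\lambda_0\le\varepsilon^2.$$
By Pinsker's inequality, replacing $G$ by the law $G_P$ of $P\beta$ costs at most $\varepsilon$ in total variation. If $d=0$ then $\hat G=G_P$, so assume $d\ge1$.

Given $\beta_n$, the vectors $z_{n,h}$ are independent, with mean $P\beta_n$ and $\mathbb E\|z_{n,h}\|^2\le2/\lambda_0^2$. So $\hat M_j$ is unbiased for $\mathbb E_{G_P}\beta^{\otimes j}$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\sum_{j=1}^D\|\hat M_j-\mathbb E_{G_P}\beta^{\otimes j}\|_F\le\eta:=\frac{D(2/\lambda_0)^D}{\varepsilon\sqrt N}.$$
Use orthonormal coordinates on $\operatorname{range}P$. On this event, each monomial of degree at most $D$ has means under $G_P$ and $\hat G$ that differ by at most $2\eta$.

Apply Theorem 1 on $\operatorname{range}P$ to any policy and any event of its transcript. Cauchy's estimate on the polydisc of radius $d^{-1/2}$ bounds each coefficient of the Taylor polynomial by $e^Wd^{D/2}$. There are at most $(d+1)^D$ coefficients. The probabilities of the event under $G$ and $\hat G$ therefore differ by at most
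$$\varepsilon+4\varepsilon+2\eta\,e^Wd^{D/2}(d+1)^D.$$
Since $\log(1/\lambda_0)=O(\Lambda)$, this is at most $6\varepsilon$ when $\log N\ge CD\Lambda$. Lemma 1 finishes the proof. $\square$

### B.2 Proof of Theorem 2(b)

Set
$$W'=W+1,\qquad\tau=\frac{\varepsilon}{2\sqrt{2d_K}},\qquad\eta=\frac\varepsilon5\Big(\frac\tau{W'}\Big)^{2d_K}.$$
Since $d_K\le d_A\le1/\lambda$, we have $\log(1/\eta)=O(d_K\Lambda)$.

**Estimating the characteristic function.** We use a truncated Poisson estimator (see Beskos et al., 2006). For one trajectory put $z_h=\Gamma^{-1}\phi_hr_h$. Draw $Q\sim\operatorname{Poisson}(\mu)$ with $\mu=H/8$. For $\|\omega\|\le W'$, let
$$X_\omega=\mathbf 1\{Q\le H\}\prod_{h\le Q}(1+i\omega^\top z_h/\mu).$$
Then
$$\mathbb E[X_\omega\mid\beta]=e^{-\mu}\sum_{j\le H}\frac{(\mu+i\omega^\top\beta)^j}{j!}.$$
The condition on $H$ gives $|\omega^\top\beta|\le\mu$. So this mean differs from $e^{i\omega^\top\beta}$ by at most
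$$e^{-\mu}\sum_{j>H}\frac{(2\mu)^j}{j!}\le e^{-\mu-H+2e\mu}\le e^{-H/3}\le\eta.$$
Since $\mathbb E[(\omega^\top z_h)^2\mid\beta]\le2W'^2/\lambda$, we also have $\mathbb E|X_\omega|^2\le\exp(16W'^2/(\lambda H))$.

Take an $\eta$-net of the ball of radius $W'$, of size at most $(3W'/\eta)^{d_A}$. Apply median of means to the real and imaginary parts. With probability at least $1-\varepsilon$, this estimates $\mathbb EX_\omega$ within $\eta$ at all net points, provided that
$$N\ge C\eta^{-2}e^{16W'^2/(\lambda H)}\,d_A\log(W'/\eta).$$
The hypothesis on $N$ ensures this.

Let $\hat G$ be a latent distribution of rank at most $d_K$ whose characteristic function is closest to the estimates in the maximum over the net. On the good event $G$ is within $2\eta$, so $\hat G$ is too. Both characteristic functions are $\frac12$-Lipschitz, so they differ by at most $5\eta$ on the whole ball.

**Comparing transcripts.** Work in a subspace of dimension $d\le2d_K$ that contains both supports. Let $f$ be the probability of a transcript event, and take $F$ from Theorem 1. Define
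$$\Phi(x)=F(x)\prod_{i=1}^d\Big(\frac{\sin\tau x_i}{\tau x_i}\Big)^2.$$
On $\mathbb B$ the product lies in $[1-\tau^2,1]$, so $|\Phi-f|\le2\varepsilon$ there. Moreover $\|\Phi\|_1\le(\pi/\tau)^d$ and $|\Phi(z)|\le e^{W'\|\operatorname{Im}z\|}$.

By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), an entire function with this last bound has Fourier transform supported in the ball of radius $W'$. Fourier inversion gives
$$|\mathbb E_G\Phi-\mathbb E_{\hat G}\Phi|\le(2\pi)^{-d}(2W')^d(\pi/\tau)^d\cdot5\eta\le\varepsilon.$$
Hence $|\mathbb E_Gf-\mathbb E_{\hat G}f|\le5\varepsilon$, and Lemma 1 applies. $\square$

## C Lower Bounds

### C.1 Setup

A state consists of a key $k\in\mathbb R^p$ and a payload $v\in\{\pm1\}^m$. Contexts $x$ are uniform on $\{\pm e_1,\dots,\pm e_p\}$, and actions are $a\in\{\pm1\}^m$. With $\delta=1/(8\sqrt T)$ and an amplitude $\gamma$, set
$$\beta=(k,\gamma v),\qquad\phi(x,a)=(x/2,\ \delta a/\gamma),$$
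padded with zeros if necessary. The mean reward is $x^\top k/2+\delta a^\top v$. Each wrong coordinate of $a$ costs $2\delta$. We check $\beta\in\mathbb B$ and $\|\phi\|\le1$ in each construction below.

**Lemma 2 (Hidden payload).** *Draw $G$ at random from a finite family, and then draw the logs and the online state $(k,v)$. Suppose that the law of $(\text{logs},k,v)$ is within total variation $1/8$ of a law under which $v$ is uniform and independent of $(\text{logs},k)$. Then every learner has regret at least $m\sqrt T/16$ on some member of the family.*

*Proof.* This is Assouad's argument. Under the second law, condition on the logs, on $k$ and on all coordinates of $v$ except $v_i$. By (1), the two values of $v_i$ give online transcripts with KL divergence at most $\frac43(2\delta)^2T=\frac1{12}$. Their total variation distance is thus at most $1/4$. So $\mathbb P(a_{t,i}\ne v_i)\ge3/8$ under the second law, and this probability is at least $1/4$ under the true law. The average regret is at least $2\delta mT/4=m\sqrt T/16$. $\square$

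**Lemma 3 (Readable key).** *Let $S$ be a positive integer. Suppose that $G$ has finite support and that every state $(k,v)$ in it satisfies*
$$\sum_{(k',v')\ne(k,v)}\exp\Big(-\frac{S\|k-k'\|^2}{40p}\Big)\le\frac12,\tag{5}$$
*where the sum is over the support. Then some policy has regret at most $mS/\sqrt T$ at every state in the support.*

*Proof.* Play the payload of a maximum likelihood state, computed from the previous rounds. The new context is symmetric and independent of this action. So the squared difference between the mean rewards of two states has conditional expectation at least $\|k-k'\|^2/(4p)$.

Apply (1) and Markov's inequality to the square root of the likelihood ratio. After $t$ rounds, a given wrong state is at least as likely as the true state with probability at most $\exp(-t\|k-k'\|^2/(40p))$. For $t\ge S$, condition (5) bounds the sum of these probabilities by $2^{-t/S}$. The expected number of mistakes is therefore at most
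$$S+\sum_{t\ge S}2^{-\lfloor t/S\rfloor}=2S.$$
Each mistake costs at most $2\delta m=m/(4\sqrt T)$. $\square$

### C.2 Proof of Theorem 3

Take $m=1$, $\gamma=1/4$, and keys $k=s/(4\sqrt p)$ for $s\in\{\pm1\}^p$. Then $\|\beta\|^2=1/8$ and $\|\phi\|^2\le1/2$. For a function $w:\{\pm1\}^p\to\{\pm1\}$, let $G_w$ draw $s$ uniformly and set $v=w(s)$.

The sum in (5) equals $(1+e^{-S/(160p^2)})^p-1$. This is at most $1/2$ for $S=\lceil160p^2\log(3p)\rceil$. There are two ways to meet the hypothesis of Lemma 2.

**Short trajectories.** Let $p=H+1$ and $w(s)=\zeta\prod_is_i$, where $\zeta$ is a uniform sign. The contexts of a trajectory select at most $H$ coordinates of $s$. For either value of $\zeta$, those coordinates and $v$ are independent uniform signs. The logs are therefore independent of $\zeta$, for every $N$. Hence the online payload is uniform given the logs and the online key.

**Few trajectories.** Let $p=\lceil\log_2(8N)\rceil$, and let $w$ be a uniformly random function. With probability at least $7/8$, the online key differs from all $N$ offline keys, and then its payload is a fresh uniform sign. Resampling the payload on the complementary event gives the law required by Lemma 2. This holds for every $H$.

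Use the construction with the smaller $p$, so that $p=O(\ell)$. Lemmas 2 and 3 give the theorem. $\square$

### C.3 Proof of Theorem 4

Let $n=\lfloor d_K/3\rfloor$, $p=2n$, $m=d_K-2n$ and $\gamma=1/(4\sqrt{d_K})$. Then $d_K/3\le m\le3n$ and $d_K\le5n$. For $\psi\in(\mathbb R/\mathbb Z)^n$, define
$$k(\psi)=\gamma\,(\cos2\pi\psi_i,\ \sin2\pi\psi_i)_{i\le n}.$$
We have $\|\beta\|\le1/4$, and $T\ge d_K^2$ gives $\|\phi\|^2\le1/2$. The keys will be shifted copies of a set of good lattice points in the sense of Korobov (1959).

**Lemma 4.** *For every integer $D\ge d_K$, there are a prime $M$, a vector $z\in\mathbb Z^n$ and shifts $s_u\in(\mathbb R/\mathbb Z)^n$, indexed by $u\in\{\pm1\}^m$, such that:*

*(a) Every nonzero vector in $\mathcal L=\{j\in\mathbb Z^n:j^\top z\equiv0\bmod M\}$ has $\|j\|_1>D$.*

*(b) The keys $k(s_u+qz/M)$, indexed by $(u,q)\in\{\pm1\}^m\times\mathbb Z_M$, are distinct and satisfy (5) with an integer $S\le CD^2$.*

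*Proof.* The number of $j\in\mathbb Z^n$ with $\|j\|_1\le D$ is at most
$$2^n\binom{D+n}n\le K_0:=(11D/n)^n.$$
By Bertrand's postulate, there is a prime $M\in[4K_0+1,12K_0]$. In particular $M>D$. Independently draw each $z_i$ uniformly from $\{1,\dots,M-1\}$ and each $s_u$ uniformly from the torus. A nonzero $j$ with $\|j\|_1\le D$ lies in $\mathcal L$ with probability at most $1/(M-1)$. So (a) fails with probability at most $1/4$.

Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. Since $|e^{2\pi iy}-1|\ge4\langle y\rangle$,
$$\|k(\psi)-k(\psi')\|^2\ge\frac1{5n}\sum_i\langle\psi_i-\psi_i'\rangle^2.$$
Put $A=S/(400n^2)$. Every sum in (5), taken over the indices, is at most
$$Q=\sum_u\ \sum_{(u',q)\ne(u,0)}\exp\Big(-A\sum_i\langle s_{u,i}-s_{u',i}-qz_i/M\rangle^2\Big).$$
Within each term, the $n$ differences are independent. They are uniform on the circle if $u\ne u'$, and uniform on the nonzero multiples of $1/M$ otherwise. Comparison with a Gaussian integral bounds the expectation of each factor by $2\sqrt{\pi/A}\le71n/\sqrt S$. Hence
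$$\mathbb EQ\le4^mM\Big(\frac{71n}{\sqrt S}\Big)^n\le\Big(\frac{64\cdot12\cdot11\cdot71\,D}{\sqrt S}\Big)^n\le\frac14$$
for a suitable $S\le CD^2$. So $Q\le1/2$ with probability at least $1/2$, and this event implies (b). Both properties hold with positive probability. $\square$

**The family.** For $w\in\{\pm1\}^m$, let $G_w$ draw $(u,q)$ uniformly. Its key is $k(s_u+qz/M)$, and its payload is the coordinatewise product $v=u\odot w$. Lemma 3 gives item 3 of the theorem with $S=CD^2$.

Let $G_0$ draw $\psi$ and $v$ independently and uniformly. Under $G_w$, conditionally on $v$, the mean of $e^{2\pi ij^\top\psi}$ vanishes unless $j\in\mathcal L$. For fixed $v$, a polynomial of degree at most $D$ in $\beta$ involves only frequencies with $\|j\|_1\le D$. By Lemma 4(a), $G_w$ and $G_0$ therefore have the same moments up to degree $D$. In particular, the covariance of $G_w$ on the first $d_K$ coordinates is diagonal, with entries at least $\gamma^2/2$. This proves item 1.

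Now draw $w$ uniformly. If the logs came from $G_0$, the online payload $u\odot w$ would be uniform and independent of the logs and the key. By Lemma 2, item 2 follows once the logs under each $G_w$ are within total variation $1/8$ of those under $G_0$. We choose $D$ to ensure this.

**Binary rewards and arbitrary $N$.** Take $D=H+d_K$. Given the earlier trajectories, the likelihood of the next one is $\prod_{h\le H}(1+r_h\phi_h^\top\beta)/2$ times factors that do not involve $\beta$. This is a polynomial of degree at most $H$. The laws of the logs under $G_w$ and $G_0$ are equal.

**Finite $N$.** Fix the earlier trajectories, and let $f(\beta)$ be the probability of an event concerning the next one. Its likelihood formula extends $f$ to an entire function.

Consider a complex mean $\mu+i\eta$ with $|\mu|\le1/2$ and $|\eta|\le1$. The modulus of the reward likelihood has total mass $e^{\eta^2/2}$ in the Gaussian model, and at most $1+\eta^2/(2(1-\mu^2))$ in the binary model. Both quantities are at most $1+\eta^2$. Integrate the steps in reverse order and use that the logger is $\lambda$-bounded. This gives
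$$|f(x+iy)|\le e^{\lambda H\|y\|^2}\qquad(\|x\|\le\tfrac12,\ \|y\|\le1).$$

Shift each $\psi_i$ by $\pm it/(2\pi)$, where $0<t\le1$. The real part of $\beta$ then has norm at most $\cosh(1)/4<1/2$. Its imaginary part has norm $\gamma\sqrt n\sinh t\le t$. Shifting contours shows that, for each $v$, the $j$th Fourier coefficient of $\psi\mapsto f(k(\psi),\gamma v)$ has modulus at most $e^{\lambda Ht^2-t\|j\|_1}$.

Distinct points of $\mathcal L$ are more than $D$ apart in $\ell_1$. For $r\ge1$, a volume comparison shows that at most $(2r+3)^n\le5^{rn}$ of them have norm in $(rD,(r+1)D]$. Therefore
$$|\mathbb E_{G_w}f-\mathbb E_{G_0}f|\le e^{\lambda Ht^2}\sum_{r\ge1}\big(5^ne^{-tD}\big)^r.$$
Choose
$$t=\min\big(1,\sqrt{\ell_K/(\lambda H)}\big),\qquad D=\lceil8\ell_K/t\rceil.$$
Then $\lambda Ht^2\le\ell_K$ and $5^n\le e^{\ell_K}$, so the difference is at most $2e^{-6\ell_K}\le1/(8N)$. Coupling the $N$ trajectories in order bounds the total variation distance by $1/8$. Finally, $D^2\le C(\ell_K^2+\lambda H\ell_K)$. $\square$

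### C.4 Proof of Theorem 5

**Lower bounds.** Each construction forces a $\rho$-competitive learner to satisfy
$$\frac{m\sqrt T}{16}\le\frac{\rho mS}{\sqrt T}+1.$$
For $T\ge1024$ this gives $\rho\ge T/(32S)$. For (i), use Theorem 3, whose logs satisfy Assumption 1 with $\kappa=2$. For (ii), the hypotheses give $H+d_K\le2H$ and $\ell_K\le2\log N$. The better of the two choices in Theorem 4 then has $S\le CS^\star$.

**Upper bounds.** Let $C'$ be a sufficiently large constant. For (i), take $S=\min(T,\lfloor\ell^2/(C'\Lambda^7)\rfloor)$. Then $S\ge2$, and $D\Lambda$ is at most a small constant times $\ell$. Theorem 2(a) applies.

For (ii), take $S=\min(T,\lfloor S^\star/(C'\Lambda^7)\rfloor)$. Then $S\ge2$, and $D\Lambda$ is at most a small constant times $\sqrt{S^\star}\le H$. If $\log N\ge\lambda H$, then $S^\star\le2\log^2N$ and Theorem 2(a) applies. Otherwise $S^\star\le2\lambda H\log N$ and Theorem 2(b) applies. $\square$

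## D Proof of Corollary 6

**Upper bound.** Take $D$ from Theorem 1 with $S=T$ and $\varepsilon=1/40$. By Carathéodory's theorem, some law on at most $\binom{d_K+D}D\le(d_K+1)^D$ points of the support of $G$ has the same moments up to degree $D$. Theorem 1 bounds the total variation error by $4\varepsilon=0.1$.

**Lower bound.** Let $G$ be uniform on $\{s/(2\sqrt p):s\in\{\pm1\}^p\}$, where $p=\lfloor c\sqrt{T/\log T}\rfloor$. Measure each coordinate $\lceil8p\log(20p)\rceil$ times. Let $\hat s$ be the vector of signs of the averages, with ties broken at random. Repeat this to obtain $\hat s'$. For small $c$, the experiment uses at most $T$ rounds.

Under $G$, the estimate $\hat s$ is uniform by symmetry. The subgaussian tail bound gives $\mathbb P(\hat s\ne s)\le1/20$, so $\mathbb P(\hat s=\hat s')\ge0.9$.

Suppose that a law $G'$ with $M$ atoms reproduces this experiment within total variation $0.1$. Then $\mathbb P_{G'}(\hat s=\hat s')\ge0.8$. Given an atom, the two estimates are i.i.d., so their collision probability is at most the probability of their most likely value. Collecting one such value per atom gives a set of at most $M$ sign vectors that contains $\hat s$ with probability at least $0.8$ under $G'$. This probability is at least $0.7$ under $G$, so $M\ge0.7\cdot2^p$. $\square$
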